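\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\bQ}{\mathbf{Q}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\osc}{osc}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\def\qed{\hfill $\diamond$}

\begin{document}
\title{A Short Proof of Near Optimality of Q-Learning for Joint Coding and Control of a Finite Irreducible Markovian System over a Noiseless Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discounted control of a finite Markovian system over a finite noiseless channel with at least two symbols. Hubbard, Cregg and Y\"uksel showed that Q-learning with uniform exploration, run on a quantized predictor or on a sliding window, converges to near optimal coding and control policies. We give a short, self-contained proof, assuming that the plant is irreducible under uniformly random controls. It uses no weak Feller theory, no stochastic approximation, and no ergodic theory beyond countable chains. Two facts do most of the work: each Q-factor is an average of its past targets, and a symbol that identifies the state erases the prior. At quantization resolution $n$, the loss is $O(1/n)$ from every initial predictor that is recurrent under exploration. For windows of length $N$, the loss tends to zero almost surely, and exponentially in mean, if either all Dobrushin coefficients exceed $1/2$ or the first window is generated by exploration. The second alternative is not in the original theorem. An example shows how two points in the original window statement must be read.
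\end{abstract}

\section{Introduction}
When a plant is controlled over a finite-rate channel, the encoder and the controller have to be designed together. The optimal design is a function of a conditional law, and is hard to compute. Hubbard, Cregg and Y\"uksel \cite{HCY} showed that it can be approached by tabular Q-learning \cite{WD}. Their main result has two halves, one for a quantized predictor \cite[Theorem III.4]{HCY} and one for a sliding window \cite[Theorem IV.5]{HCY}. Our purpose is to prove both halves by elementary means, together with the existence and approximation theorems on which they rest.

\subsection{Problem Setup}
The state space $\X$, the control space $\U$ and the channel alphabet $\M$ are finite. The plant starts from $x_0\sim\pi_0$ and moves according to $x_{t+1}\sim P(\cdot|x_t,u_t)$. At time $t$ the encoder sends a symbol $q_t\in\M$, which is a function of $(x_{[0,t]},q_{[0,t-1]})$. The controller then applies $u_t\in\U$, which is a function of $(q_{[0,t]},u_{[0,t-1]})$. Let $\Gamma_A$ be the set of all such joint policies. For $c:\X\times\U\to\mathbb{R}$ and $\beta\in(0,1)$, put
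\begin{align*}
J_\beta(\pi_0,\gamma)&=E^\gamma_{\pi_0}\Big[\sum_{t\ge0}\beta^tc(x_t,u_t)\Big],\\
J_\beta(\pi_0)&=\inf_{\gamma\in\Gamma_A}J_\beta(\pi_0,\gamma).
\end{align*}
The \emph{loss} of $\gamma$ is the difference of these two numbers.

\subsection{Literature review and contributions}
The reduction to the predictor goes back to Witsenhausen \cite{Wit} and to Walrand and Varaiya \cite{WV,VW}. The closest work to ours is \cite{HCY}, with its control-free predecessors \cite{CLY,CAY}. The proof in \cite{HCY} combines that reduction with weak Feller approximation theory \cite{SLY}, predictor stability, an ergodic theorem on general state spaces, and the non-Markovian Q-learning theorem of Kara and Y\"uksel \cite{KY,KYmor}. An ODE approach to such Q-learning theorems is given in \cite{CSBD}.

Several of our ingredients are known, and we reprove them because the proofs are short. Lemma \ref{bellman} joins a one-step form of Witsenhausen's argument to the linearity of a policy's cost in the prior \cite{SS}. Theorem \ref{grid} is the usual aggregation bound \cite{TVR,SY}. For partially observed problems it appears in nearly this form in \cite[Section 2.2]{EKM}; see also \cite{LHB}. Identity \eqref{tele} underlies the performance difference lemma \cite{KL}, which \cite{Kim} applies to restarted filters. Lemma \ref{sandwich} is an estimate of the kind found in \cite{KYmor,AIS}, and Lemma \ref{forget} follows \cite{MY,CAY}.

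A symbol that identifies the state gives an atom of the predictor, and everything reachable from that atom has positive invariant mass. This is observed in \cite{HCY}, following \cite{CLY}. State-revealing signals are used for other purposes in \cite{Belly}. The averaging formula in Lemma \ref{average} is applied in \cite{KY} to one of three error components, and shrinking an eventual error bound by the factor $\beta$ is standard \cite{Tsi}. Our shortcut is to apply the formula to the whole iterate; it may be folklore.

{\bf Contributions.} In (i)--(iii), exploration is uniform, $|\M|\ge2$, and the plant is irreducible under uniformly random controls.
\begin{itemize}
\item[(i)] Convergence of both algorithms is reduced to one deterministic inequality, $L\le\beta L$, and the law of large numbers for a countable Markov chain.
\item[(ii)] Theorem \ref{mainQ} proves the first half of the main result. It adds the rate $O(1/n)$, uniformly over initial predictors of positive invariant mass.
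\item[(iii)] Theorem \ref{mainW} proves the second half. The window model is exact until the last state-identifying symbol leaves the window. Consequently the Dobrushin condition of \cite{HCY} can be dropped when the first window is generated by exploration. We have not found this argument in earlier work. For other first windows we keep the condition.
\end{itemize}
In the second half, the limiting kernel is the one built from the invariant prior, and ``almost every initial condition'' refers to the law of the first window. This is how the proof in \cite{HCY} treats both points. Remark \ref{reading} shows that the stronger readings allowed by the wording there are false.

\subsection{Notation and Standard Facts}
The set of laws on $\X$ is $\mathcal P(\X)$. We write $\pi f=\sum_x\pi(x)f(x)$, $d(\pi,\xi)=\frac12\|\pi-\xi\|_1$ and $\osc f=\max f-\min f$, so that
\begin{equation}\label{osc}
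|\pi f-\xi f|\le d(\pi,\xi)\osc f .
\end{equation}
All discounted costs below lie in a fixed interval of length
\[B=\osc c/(1-\beta).\]
Ties are broken in an arbitrary fixed order. We use only the following three results without proof.

\emph{(F1)} \cite[Section 6.2]{Put}. For a finite Markov decision process (MDP) with cost $\hat c$ and kernel $\hat P$, the equations
\begin{equation}\label{dcoe}
\begin{split}
\bQ^*(y,a)&=\hat c(y,a)+\beta\sum_{y'}\hat P(y'|y,a)\hat J(y'),\\
\hat J(y)&=\min_a\bQ^*(y,a)
\end{split}
\end{equation}
have a unique solution, and $\hat J$ is the optimal cost. A stationary policy is optimal if and only if it is \emph{greedy}, that is, it always picks a minimizer of $\bQ^*(y,\cdot)$.

\emph{(F2)} \cite[Theorems 1.7.7 and 1.10.2]{Nor}. An irreducible countable Markov chain $(z_t)$ has an invariant law if and only if some state has finite mean return time. That law is then unique and everywhere positive, and from any start the time averages of a bounded function converge almost surely to its stationary mean.

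The blocks $z_{[t,t+k]}$ of positive probability again form such a chain. Dividing two time averages gives the form we use. Almost surely, a block event of positive stationary probability occurs infinitely often, and the average of a bounded block function over its occurrences tends to the stationary conditional mean.

\emph{(F3)} \cite{Dob}. Let $P_u=P(\cdot|\cdot,u)$ and
\[\delta(P,u)=\min_{i,k}\sum_j\min\{P(j|i,u),P(j|k,u)\}.\]
Then $d(\pi P_u,\xi P_u)\le(1-\delta(P,u))\,d(\pi,\xi)$ for all $\pi,\xi$.

\section{Structural Results and the Optimality Equation}
\subsection{Actions, Predictors and Resets}
As in \cite{HCY}, let $\mathcal Q$ be the set of maps $Q:\X\to\M$, and let $\mathcal H$ be the set of maps $\eta:\mathcal Q\times\M\to\U$. In state $x$, the \emph{action} $a=(Q,\eta)\in\A:=\mathcal Q\times\mathcal H$ sends $q=Q(x)$, applies $u=\eta(Q,q)$, and costs $c_a(x)=c(x,u)$.

A \emph{step} is a pair $(a,q)$ whose \emph{cell} $D=Q^{-1}(q)$ is nonempty. Let $\pi^D=\pi(\cdot|D)$, taken to be uniform on $D$ when $\pi(D)=0$, and define
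\[F(\pi,a,q)=\pi^DP_{\eta(Q,q)}.\]

A \emph{rule} chooses $a_t$ from the past steps $h_t=(a_s,q_s)_{s<t}$, possibly with independent randomization. Deterministic rules belong to $\Gamma_A$. The \emph{predictor} is given by $\pi_{t+1}=F(\pi_t,a_t,q_t)$. By Bayes' formula, under every rule $\pi_t$ is the law of $x_t$ given $(h_t,a_t)$.

\begin{definition}
A step is a \emph{reset} if its cell is a single point $x$. In that case $F(\pi,a,q)=P(\cdot|x,\eta(Q,q))$ for every $\pi$.
\end{definition}

\subsection{Existence of Optimal Policies}
Let $G(\pi,a)$ be the infimum of $J_\beta(\pi,\gamma)$ over those $\gamma\in\Gamma_A$ that act as $a$ at time $0$. Every policy acts as some $a$, so $J_\beta(\pi)=\min_aG(\pi,a)$.

\begin{lemma}\label{bellman}
For all $\pi,\xi$ and $a=(Q,\eta)$,
\begin{gather}
|G(\pi,a)-G(\xi,a)|\le B\,d(\pi,\xi),\label{lip}\\
G(\pi,a)=\pi c_a+\beta\!\sum_{q\in Q(\X)}\!\pi(Q^{-1}(q))J_\beta(F(\pi,a,q)).\label{bell}
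\end{gather}
\end{lemma}
\textbf{Proof.} Let $v_\gamma(x)$ be the cost of $\gamma$ from $x_0=x$. Then $J_\beta(\pi,\gamma)=\pi v_\gamma$ and $\osc v_\gamma\le B$. Applying \eqref{osc} and taking infima gives \eqref{lip}.

Let $\gamma$ act as $a$ at time $0$, and fix $q$ whose cell $D$ has $\pi(D)>0$. Freezing $x_0=x\in D$ turns the remainder of $\gamma$ into a policy $\gamma^x\in\Gamma_A$. All these policies have the same controller. Hence some $\gamma'\in\Gamma_A$ has $v_{\gamma'}=\min_{x\in D}v_{\gamma^x}$: its encoder looks at its first state and follows whichever $\gamma^x$ is cheapest from there. Given $q_0=q$, the law of $x_1$ is $\pi'=F(\pi,a,q)$, so the remaining cost of $\gamma$ is
\[E[v_{\gamma^{x_0}}(x_1)\mid q_0=q]\ge\pi'v_{\gamma'}\ge J_\beta(\pi').\]
This proves ``$\ge$'' in \eqref{bell}. For ``$\le$'', follow $a$ by an $\varepsilon$-optimal policy for $F(\pi,a,q_0)$. \qed

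Let $\gamma$ be a deterministic rule, and let $W_t$ be uniformly bounded random variables with $W_0$ constant. Telescoping gives
\begin{equation}\label{tele}
J_\beta(\pi_0,\gamma)-W_0=\sum_{t\ge0}\beta^tE[c(x_t,u_t)+\beta W_{t+1}-W_t].
\end{equation}

\begin{theorem}\label{exist}
Every deterministic rule $\gamma$ satisfies
\begin{equation}\label{loss}
J_\beta(\pi_0,\gamma)-J_\beta(\pi_0)=\sum_{t\ge0}\beta^tE[G(\pi_t,a_t)-J_\beta(\pi_t)].
\end{equation}
In particular, the stationary rule $\gamma^*(\pi)=\argmin_aG(\pi,a)$ is optimal in $\Gamma_A$.
\end{theorem}
\textbf{Proof.} Take $W_t=J_\beta(\pi_t)$ in \eqref{tele}, condition on $(h_t,a_t)$, and use \eqref{bell}. \qed

This recovers \cite[Theorem II.6]{HCY}.

\section{Predictor Quantization: Near Optimality and Reinforcement Learning}
\subsection{The Finite Model and its Near Optimality}
Let $\rho$ send $\pi$ to a $d$-nearest law whose coordinates are multiples of $1/n$. Let $r_n$ be the largest $d$-diameter of a bin $\rho^{-1}(y)$. Rounding puts every $\pi$ within $1/n$ of such a law in each coordinate, so
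\[r_n\le|\X|/n.\]
(If nearest points are taken in another metric for the usual topology, then $r_n\to0$ by compactness, and the bounds in terms of $r_n$ are unchanged.)

Call a Borel set $S\subseteq\mathcal P(\X)$ \emph{absorbing} if $F(\pi,a,q)\in S$ whenever $\pi\in S$ and $\pi(Q^{-1}(q))>0$. For each $y\in\rho(S)$ fix a law $w_y$ on $S\cap\rho^{-1}(y)$.

\begin{definition}
$\mathrm{MDP}_n$ has state space $\rho(S)$. From $y$ under action $a$, it draws $\xi\sim w_y$, pays $\xi c_a$, draws $q$ with probability $\xi(Q^{-1}(q))$, and moves to $\rho(F(\xi,a,q))$. Its cost $\hat c(y,a)$ is the mean payment.
\end{definition}

\begin{theorem}\label{grid}
Let $S$ be absorbing and let $\hat\gamma_n$ be an optimal stationary policy of $\mathrm{MDP}_n$. For every $\pi_0\in S$,
\begin{equation}\label{gridbound}
0\le J_\beta(\pi_0,\hat\gamma_n\circ\rho)-J_\beta(\pi_0)\le\frac{2Br_n}{(1-\beta)^2}.
\end{equation}
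\end{theorem}
\textbf{Proof.} Let $\bQ^*,\hat J$ solve \eqref{dcoe} for $\mathrm{MDP}_n$, and set
\[\Delta=\sup_{\pi\in S,\,a}|\bQ^*(\rho(\pi),a)-G(\pi,a)|<\infty.\]
Then $|\hat J\circ\rho-J_\beta|\le\Delta$ on $S$. Average \eqref{bell} against $w_y$ and subtract it from \eqref{dcoe}. Since $S$ is absorbing,
\[\Big|\bQ^*(y,a)-\int G(\xi,a)\,w_y(d\xi)\Big|\le\beta\Delta.\]
By \eqref{lip}, the integral is within $Br_n$ of $G(\pi,a)$ whenever $\rho(\pi)=y$. Thus $\Delta\le\beta\Delta+Br_n$. For $\pi\in S$ and $a=\hat\gamma_n(\rho(\pi))$,
\[G(\pi,a)\le\hat J(\rho(\pi))+\Delta\le J_\beta(\pi)+2\Delta.\]
Now apply \eqref{loss}. \qed

The case $S=\mathcal P(\X)$ is \cite[Theorem III.2]{HCY}, with a rate.

\subsection{Q-Learning with the Quantized Predictor}
Both algorithms of \cite{HCY} process a sequence $(y_t,a_t,C_t)$ in the same way. They start from $\bQ_0\equiv0$, and at time $t$ they change only the entry $(y_t,a_t)$. If this is the $m$th occurrence of that pair, then
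\begin{multline}\label{iter}
\bQ_{t+1}(y_t,a_t)=\tfrac{m}{m+1}\bQ_t(y_t,a_t)\\
+\tfrac1{m+1}\big[C_t+\beta\min_b\bQ_t(y_{t+1},b)\big].
\end{multline}
The next lemma is deterministic.

\begin{lemma}\label{average}
Let $\Y$ be finite, $\bQ^*:\Y\times\A\to\mathbb R$, and $\hat J=\min_a\bQ^*(\cdot,a)$. Suppose that $(C_t)$ is bounded and that $y_t\in\Y$ for all large $t$. Suppose also that every $(y,a)\in\Y\times\A$ occurs infinitely often, and that the average of $C_t+\beta\hat J(y_{t+1})$ over its occurrences tends to $\bQ^*(y,a)$, where $\hat J=0$ off $\Y$. Then $\bQ_t\to\bQ^*$ on $\Y\times\A$.
\end{lemma}
\textbf{Proof.} By induction $|\bQ_t|\le\sup_s|C_s|/(1-\beta)$, so
\[L=\limsup_{t\to\infty}\max_{\Y\times\A}|\bQ_t-\bQ^*|<\infty.\]
If $(y,a)$ occurs at times $t_1,\dots,t_m$ before $t$, then \eqref{iter} gives
\[\bQ_t(y,a)=\frac1{m+1}\sum_{j=1}^m\big[C_{t_j}+\beta\min_b\bQ_{t_j}(y_{t_j+1},b)\big].\]
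Replacing the minimum by $\hat J(y_{t_j+1})$ changes the $j$th term by at most $\beta L+o(1)$ as $j\to\infty$. After this replacement the right side tends to $\bQ^*(y,a)$. There are finitely many pairs, so $L\le\beta L$, and $L=0$. \qed

\emph{Uniform exploration} is the rule that draws the $a_t$ independently and uniformly from $\A$.

\begin{assumption}\label{irr}
$|\M|\ge2$, and $\bar P=|\U|^{-1}\sum_uP_u$ is irreducible.
\end{assumption}

The first condition is implicit in \cite{HCY}, whose proof uses a quantizer that isolates a state. The second is weaker than \cite[Assumption III.3]{HCY}, which asks for irreducibility and aperiodicity under every stationary policy.

Let $\zeta>0$ be the invariant law of $\bar P$. In any given state a uniform action applies a uniform control. Hence, under uniform exploration, $(x_t,a_t)$ is a finite irreducible chain with invariant law $\zeta\otimes\mathrm{unif}$. The predictor $(\pi_t)$ is also a Markov chain.

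\begin{lemma}\label{countable}
Under Assumption \ref{irr} and uniform exploration, $(\pi_t)$ has a unique invariant law $\lambda$. The set $S=\{\pi:\lambda(\{\pi\})>0\}$ is countable and absorbing, and $\lambda(S)=1$. The chain is irreducible on $S$, and enters $S$ almost surely from every start.
\end{lemma}
\textbf{Proof.} Fix a state $x^\circ$ and an action $a^\circ$ that gives $x^\circ$ a symbol of its own. Whenever $(x_t,a_t)=(x^\circ,a^\circ)$ the step is a reset, and $\pi_{t+1}$ equals a fixed law $\pi^\circ$. Since $(x_t,a_t)$ is finite and irreducible, from every start the predictor hits $\pi^\circ$ at a positive time of finite mean.

Let $S$ be the set of predictors reachable from $\pi^\circ$. It is countable, and it is absorbing because every action has positive probability. By the previous paragraph, the chain on $S$ is irreducible and returns to $\pi^\circ$ in finite mean time. So (F2) gives a unique invariant law $\lambda$ on $S$, positive at each point. Finally, $\Pr(\pi_t\in S)\to1$ from every start, so every invariant law on $\mathcal P(\X)$ is carried by $S$. \qed

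We can now prove the first half of the main result. Note that $\rho(S)$ indexes exactly the bins of positive $\lambda$-measure.

\begin{theorem}\label{mainQ}
Let Assumption \ref{irr} hold. Run \eqref{iter} under uniform exploration, from any initial law, with $y_t=\rho(\pi_t)$ and $C_t=\pi_tc_{a_t}$. Almost surely, $\bQ_t$ converges on $\rho(S)\times\A$ to the solution $\bQ^*$ of \eqref{dcoe} for $\mathrm{MDP}_n$ with $w_y=\lambda(\cdot\,|\,\rho^{-1}(y))$. Every policy $\hat\gamma_n$ that is greedy for the limit is optimal for $\mathrm{MDP}_n$, and satisfies \eqref{gridbound} at every $\pi_0$ with $\lambda(\{\pi_0\})>0$. In particular, its loss there tends to zero as $n\to\infty$.
\end{theorem}
\textbf{Proof.} By Lemma \ref{countable}, after a finite time $(\pi_t,a_t)$ is an irreducible chain on $S\times\A$ with invariant law $\lambda\otimes\mathrm{unif}$. In the stationary chain each $(y,a)\in\rho(S)\times\A$ has positive probability, and given $(y_t,a_t)=(y,a)$ the law of $\pi_t$ is $w_y$. The conditional mean of $C_t+\beta\hat J(y_{t+1})$ is therefore $\bQ^*(y,a)$, by \eqref{dcoe}. So (F2) supplies the hypotheses of Lemma \ref{average}. The rest follows from (F1) and Theorem \ref{grid}. \qed

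\section{Sliding Windows: Near Optimality and Reinforcement Learning}
The system now starts at time $-N$ from a prior $\pi_{-N}$, and cost is counted from time $0$. The \emph{window} is $y_t=(a_s,q_s)_{t-N\le s<t}$. For a window $y$, let $\psi_\mu(y)$ be the law obtained from $\mu$ by applying $F$ along its $N$ steps. Thus $\pi_t=\psi_{\pi_{t-N}}(y_t)$. Let $y\oplus(a,q)$ be $y$ with its oldest step dropped and $(a,q)$ appended.

\begin{definition}
For $\mu,\nu\in\mathcal P(\X)$, the states of $\mathrm{MDP}_N^{\mu,\nu}$ are all sequences of $N$ steps. From $y$ under action $a$, it pays $\psi_\mu(y)c_a$, draws $x\sim\psi_\nu(y)$, and moves to $y\oplus(a,Q(x))$.
\end{definition}

With $g_{y,a}(x)=\hat J(y\oplus(a,Q(x)))$, equation \eqref{dcoe} becomes
\begin{equation}\label{wdcoe}
\bQ^*(y,a)=\psi_\mu(y)c_a+\beta\,\psi_\nu(y)g_{y,a}.
\end{equation}
The model of \cite{HCY} has $\nu=\mu$. We allow two priors because, in learning, the designer chooses $\mu$ while the data determine $\nu$.

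\subsection{Near Optimality of the Window Model}
An initial condition is a pair $\kappa_0=(\pi_{-N},y_0)$ such that $y_0$ can occur from $\pi_{-N}$. It determines $\pi_0$, and its optimal cost is $J_\beta(\kappa_0)=J_\beta(\pi_0)$. Let $\hat\gamma_N$ be greedy for \eqref{wdcoe}, and use $a_t=\hat\gamma_N(y_t)$ in the true system for $t\ge0$. Its loss is
\[\ell_N(\kappa_0)=J_\beta(\kappa_0,\hat\gamma_N)-J_\beta(\kappa_0)\in[0,B].\]
For a deterministic rule $\gamma$ used from time $0$, define
\begin{align*}
e_t&=(1-\beta)\,d(\pi_t,\psi_\mu(y_t))+\beta\,d(\pi_t,\psi_\nu(y_t))\le1,\\
R(\gamma)&=B\sum_{t\ge0}\beta^tE^\gamma_{\kappa_0}[e_t].
\end{align*}

\begin{lemma}\label{sandwich}
For every $\kappa_0$, both $\ell_N(\kappa_0)$ and $|\hat J(y_0)-J_\beta(\kappa_0)|$ are at most $R(\gamma^*)+R(\hat\gamma_N)$.
\end{lemma}
\textbf{Proof.} Given $(h_t,a_t)$, the mean of $c(x_t,u_t)+\beta\hat J(y_{t+1})$ is $\pi_tc_{a_t}+\beta\pi_tg_{y_t,a_t}$. We have $\osc c_a\le(1-\beta)B$ and $\osc g_{y,a}\le B$. By \eqref{osc} and \eqref{wdcoe}, this mean is within $Be_t$ of $\bQ^*(y_t,a_t)$. Also $\bQ^*(y_t,a_t)\ge\hat J(y_t)$, with equality under $\hat\gamma_N$. Apply \eqref{tele} with $W_t=\hat J(y_t)$, once to $\gamma^*$ and once to $\hat\gamma_N$:
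\begin{align*}
\hat J(y_0)-R(\gamma^*)&\le J_\beta(\kappa_0)\\
&\le J_\beta(\kappa_0,\hat\gamma_N)\le\hat J(y_0)+R(\hat\gamma_N).
\end{align*}
Both claims follow. \qed

The next lemma is needed only when the first window comes from an arbitrary rule. Put $\theta=2(1-\min_u\delta(P,u))$.

\begin{lemma}\label{forget}
Under any prior and any rule used from time $-N$, we have $E[e_t]\le\theta^N$ for all $t\ge0$.
\end{lemma}
\textbf{Proof.} For all laws $\pi,\xi$ and every cell $D$, including cells of mass zero,
\[\pi(D)(\pi^D-\xi^D)=(\pi-\xi)1_D-(\pi(D)-\xi(D))\,\xi^D.\]
Each term on the right has $L^1$ norm at most $\|(\pi-\xi)1_D\|_1$. Summing over the cells of a quantizer gives
\[\sum_D\pi(D)\,d(\pi^D,\xi^D)\le2d(\pi,\xi).\]
Start a second sequence from $\xi_{t-N}\in\{\mu,\nu\}$, with $\xi_{s+1}=F(\xi_s,a_s,q_s)$. Given $(h_s,a_s)$, the cell $D$ occurs with probability $\pi_s(D)$. By the last inequality and (F3),
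\[E[d(\pi_{s+1},\xi_{s+1})\mid h_s,a_s]\le\theta\,d(\pi_s,\xi_s).\]
Iterate this $N$ times and use $d\le1$. \qed

\begin{theorem}\label{window}
Let $\mu,\nu$ be arbitrary.
\begin{itemize}
\item[(i)] If the step at time $-k$ is a reset, where $1\le k\le N$, then
\[\ell_N(\kappa_0)\le\frac{2B}{1-\beta}\,\beta^{N-k+1}.\]
\item[(ii)] If $\kappa_0$ is generated by any rule from any prior, then
\[E[\ell_N(\kappa_0)]\le\frac{2B}{1-\beta}\,\theta^N.\]
\end{itemize}
The same bounds hold with $|\hat J(y_0)-J_\beta(\kappa_0)|$ in place of $\ell_N(\kappa_0)$.
\end{theorem}
\textbf{Proof.} (i) For $0\le t\le N-k$ the window $y_t$ contains the reset. Hence $\psi_\xi(y_t)$ does not depend on $\xi$, and so equals $\pi_t$. Thus $e_t=0$ for these $t$, and $R(\gamma)\le B\beta^{N-k+1}/(1-\beta)$ for every $\gamma$.

(ii) The initial rule followed by $\gamma^*$ or by $\hat\gamma_N$ is again a rule. By Lemma \ref{forget}, $R(\gamma^*)$ and $R(\hat\gamma_N)$ have mean at most $B\theta^N/(1-\beta)$.

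In both cases Lemma \ref{sandwich} concludes. \qed

For $c\ge0$ we have $B\le\|c\|_\infty/(1-\beta)$. Part (ii) then gives \cite[Theorem IV.3]{HCY}, and \cite[Theorem IV.4]{HCY} with half the constant.

\subsection{Q-Learning with a Sliding Window}
Under Assumption \ref{irr}, let $\Y_N$ be the set of windows that can occur from some prior. Since $\zeta>0$, these are the windows that can occur from $\zeta$. The last $N$ steps of a possible sequence of steps lie in $\Y_N$. So neither the true system nor $\mathrm{MDP}_N^{\mu,\zeta}$ ever leaves $\Y_N$, and a policy only needs to be known there. We now prove the second half of the main result.

\begin{theorem}\label{mainW}
Let Assumption \ref{irr} hold and fix $\mu$. Run \eqref{iter} under uniform exploration, from any initial law, with the windows $y_t$ and with $C_t=\psi_\mu(y_t)c_{a_t}$.
\begin{itemize}
\item[(i)] Almost surely, $\bQ_t$ converges on $\Y_N\times\A$ to the solution of \eqref{wdcoe} with $\nu=\zeta$. Every policy $\hat\gamma_N$ that is greedy for the limit is optimal for $\mathrm{MDP}_N^{\mu,\zeta}$ on $\Y_N$ and obeys Theorem \ref{window}.
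\item[(ii)] For each $N$, let $\kappa_0^N$ be generated from any prior by $N$ steps of a rule, with any dependence between different $N$. Suppose that either (a) $\delta(P,u)>1/2$ for all $u$, or (b) these rules are uniform exploration. Then $E[\ell_N(\kappa_0^N)]$ decays exponentially in $N$, and $\ell_N(\kappa_0^N)\to0$ almost surely.
\end{itemize}
\end{theorem}
\textbf{Proof.} (i) The tuple $(y_t,a_t,C_t,y_{t+1})$ is a function of the block $(x_s,a_s)_{t-N\le s\le t}$ of a finite irreducible chain. In the stationary chain $x_{t-N}\sim\zeta$. So each $(y,a)\in\Y_N\times\A$ has positive probability, and given $(y_t,a_t)=(y,a)$ the law of $x_t$ is $\psi_\zeta(y)$. The conditional mean of $C_t+\beta\hat J(y_{t+1})$ is therefore the right side of \eqref{wdcoe} with $\nu=\zeta$. Apply (F2), Lemma \ref{average} and (F1).

(ii) In case (a), $\theta<1$ and Theorem \ref{window}(ii) applies. In case (b), whatever the past and the current state, the next step is a reset with probability
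\[p=(1-1/|\M|)^{|\X|-1}>0.\]
So the last $\lceil N/2\rceil$ steps before time $0$ contain a reset, except with probability at most $(1-p)^{N/2}$. By Theorem \ref{window}(i),
\[E[\ell_N(\kappa_0^N)]\le B(1-p)^{N/2}+\frac{2B}{1-\beta}\,\beta^{N/2}.\]
In both cases $E\sum_N\ell_N(\kappa_0^N)<\infty$, so the terms tend to zero almost surely. \qed

\begin{remark}\label{reading}
The statement of \cite[Theorem IV.5]{HCY} describes the limit with $\nu=\mu$, and asserts that the loss vanishes for almost every $\kappa_0$. The proof there computes the kernel from $\zeta$, which amounts to the choice $\mu=\zeta$ made in \cite{CAY}. It obtains the second assertion from a bound in expectation. Theorem \ref{mainW} contains the statement so understood. Neither point can be strengthened.

To see this, take $\X=\U=\{1,2,3\}$, $|\M|=2$, $c(x,u)=1_{\{x\ne u\}}$, $\beta=1/20$ and, for all $u$,
\[P_u=\frac16\begin{pmatrix}2&0&4\\0&2&4\\1&1&4\end{pmatrix}.\]
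This chain is irreducible and aperiodic, with $\delta(P,u)=2/3$ and $\zeta=(\frac16,\frac16,\frac23)$. All stages after the first together cost at most $1/19$. An action can have zero cost at any two given states, but never at all three.

\emph{The limit need not solve \eqref{wdcoe} with $\nu=\mu$.} Let $N=1$ and $\mu=(\frac12,\frac14,\frac14)$. After the cell $\{1\}$ we have $\psi_\mu=(\frac13,0,\frac23)$, so $\hat J\le1/19$. After the cell $\{2,3\}$ we have $\psi_\mu=(\frac1{12},\frac14,\frac23)$, so $\hat J\ge1/12$. After the cell $\{1,2\}$, a quantizer with cells $\{1\}$ and $\{2,3\}$ yields the first of them with probability $2/9$ if $\nu=\mu$, and $1/6$ if $\nu=\zeta$. Hence one table cannot solve both equations.

\emph{The loss need not vanish along every sequence of initial conditions of positive probability.} Let $y_0$ repeat a step with cell $\{1,2\}$ $N$ times. This window can occur from the point mass at $1$, giving $\pi_0=(\frac13,0,\frac23)$, and from the point mass at $2$, giving $\pi_0=(0,\frac13,\frac23)$. Both optimal costs are at most $1/19$. A window policy takes the same first action in both cases, so it pays at least $1/3$ in one of them. For every $N$, one of the two losses exceeds $1/4$.
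\end{remark}

\section{Comparison with the Earlier Proofs}
We list what replaces each component of the proofs in \cite{HCY,CLY,CAY}.
\begin{itemize}
\item[(i)] [Existence and quantization] The finite horizon structural theorems, the passage to infinite horizon, weak Feller continuity and measurable selection are replaced by Lemma \ref{bellman}. Its Lipschitz bound lets the classical aggregation estimate take the place of \cite[Chapter 4]{SLY}.
\item[(ii)] [Convergence of the iterates] The proof in \cite{KY} splits the error into three recursions and then follows the sum of two of them through a sequence of thresholds. Lemma \ref{average} takes one upper limit of the explicit formula for $\bQ_t$. It uses bounded costs, which is automatic here.
\item[(iii)] [Ergodicity] Predictor stability and ergodic theory on $\mathcal P(\X)$ are replaced by Lemma \ref{countable}. After one reset the predictor is a countable chain.
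\item[(iv)] [Windows] One telescoping sum gives both the value error and the policy loss. When the first window is generated by exploration, it suffices to wait for a reset, and no contraction estimate for the predictor is used.
\end{itemize}

\section{Conclusion}
For a finite irreducible plant, a noiseless channel with at least two symbols and uniform exploration, both learning theorems of \cite{HCY}, read as in Remark \ref{reading}, follow from the linearity of costs in the prior, the averaging form of the iteration, and resets. The argument gives rates in $n$ and $N$, but none in the number of iterations. A noisy channel need not have resets, so Lemma \ref{countable} and case (b) of Theorem \ref{mainW} do not carry over to that setting as they stand.

\end{document}
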